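\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}{Problem}

\newcommand{\M}{\mathcal{M}}

\title{The Optimal MMS Approximation Ratio for Additive Mixed Manna}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For additive goods and for additive chores, maximin share (MMS) allocations can be approximated within a constant factor, and this factor tends to $1$ as the number $n$ of agents grows. For mixed manna, a known three-agent example rules out every factor, but it says nothing about agents whose MMS guarantees are negative. We determine the optimal approximation ratio for additive mixed manna for every $n$ and every pattern of signs of the MMS guarantees. If all guarantees are negative, the ratio is exactly $\max\{\lfloor\sqrt n\rfloor,\ n/(\lfloor\sqrt n\rfloor+1)\}$. Otherwise, it is $1$ when at most two guarantees are positive, and infinite when more are. When all guarantees are negative, we further show that the ratio is $\sqrt k+O(1)$ if each agent has at most $k\le n$ items of positive utility, and $\Theta(\sqrt{\min\{n,m\}})$ if there are $m\ge\ln^2 n$ items. Thus it is $\Theta(\sqrt n)$ even under the condition $m\le n+5$, which ensures an exact MMS allocation of goods or of chores. Finally, we consider a relaxation in which the factor also scales an agent's goods against its chores. It agrees with the usual approximation when there are only goods or only chores. Under this relaxation every additive mixed manna instance admits the factor $2$, but a single chore can prevent the factor from tending to $1$.
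\end{abstract}

\section{Introduction}

Many division problems involve desirable and undesirable items at the same time. The partners of a failed business, for example, must divide both its assets and its debts, and a partner may agree to take a large debt only if a matching asset comes with it. Such a collection of items is called a \emph{mixed manna}. This paper concerns indivisible mixed manna and agents with additive utility functions.

Our fairness notion is the maximin share (MMS) of Budish \cite{Bud11}. The \emph{MMS guarantee} $\mu_i$ of agent $i$ is the greatest utility it can secure by splitting the items into $n$ bundles and receiving the worst one. It is not always possible to meet all of these guarantees at once \cite{KPW18}, and two remedies have been studied at length. The first is to limit the number $m$ of items. The second is to approximate. For $\alpha\ge1$, an allocation is \emph{$\alpha$-MMS} if every agent $i$ receives utility at least $\mu_i/\alpha$ when $\mu_i\ge0$, and at least $\alpha\mu_i$ when $\mu_i<0$. Both remedies work well for goods and for chores. Exact MMS allocations exist if $m\le n+5$ \cite{FST21,Hsu24}, and $\alpha$-MMS allocations exist with $\alpha\to1$ as $n\to\infty$ \cite{FG26a,LLTWZ26}.

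Much less is known for mixed manna. Hsu \cite{Hsu24} proved that $m\le n+5$ still suffices if some agent has $\mu_i\ge0$. He identified the instances in which every $\mu_i$ is negative, and every agent sees both goods and chores, as the remaining obstacle. As for approximation, the state of the art is the following result of Kulkarni, Mehta and Taki.

\begin{proposition}[\cite{KMT21}]\label{prop:kmt}
For every $\alpha\ge1$, there is a $3$-agent additive mixed manna instance that admits no $\alpha$-MMS allocation. \qed
\end{proposition}

Proposition \ref{prop:kmt} does not cover the instances that Hsu isolated. If every $\mu_i$ is negative, then giving all items to one agent is already $n$-MMS. To our knowledge, no better upper bound was known for these instances, and the only lower bounds were the constants slightly above $1$ that are inherited from chores. We close this gap exactly.

Our lower bounds use a feature that is special to mixed manna. We can add to all utility functions a common term that is very large on single items but cancels on every bundle of the agents' MMS partitions. This term forbids almost all allocations, yet it does not inflate the MMS guarantees.

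\subsection{Our Contribution}

An agent is \emph{positive}, \emph{zero} or \emph{negative} according to the sign of its MMS guarantee. The \emph{optimal ratio} of a class of instances is the infimum of all $\alpha\ge1$ such that every instance in the class admits an $\alpha$-MMS allocation. For a positive integer $d$, define
\[
r(d)=\max\left\{\lfloor\sqrt d\rfloor,\ \frac{d}{\lfloor\sqrt d\rfloor+1}\right\}.
\]
Then $\sqrt d-1<r(d)\le\sqrt d$, and $r(2),r(3),\dots,r(9)$ are $1,\frac32,2,2,2,\frac73,\frac83,3$. Our main result is the following.

\begin{theorem}\label{thm:main}
Fix $n\ge2$ and the sign of each of the $n$ agents. The optimal ratio of the additive instances with these signs is
\begin{enumerate}
\item exactly $r(n)$, if every agent is negative;
\item $1$, if some agent is non-negative and at most two agents are positive;
\item infinite, if at least three agents are positive.
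\end{enumerate}
\end{theorem}

The substance of the theorem is part (1). Part (2) is a simple observation, and part (3) extends Proposition \ref{prop:kmt}. The allocation in part (1) is easy to build from MMS partitions, but without them it is NP-hard to beat the trivial ratio $n$ (Appendix \ref{app:hard}).

Next we ask what is gained by limiting the number of items.

\begin{theorem}\label{thm:few}
Consider additive instances with $n\ge2$ agents, all of them negative.
\begin{enumerate}
\item Let $1\le k\le n$. If each agent has at most $k$ items of positive utility or at most $k$ items of negative utility, then the optimal ratio lies between $r(k)$ and $\sqrt k+2$. The lower bound also holds when the same one of these two restrictions is imposed on all agents.
\item Let $m\ge\ln^2n$. If there are at most $m$ items, then the optimal ratio is $\Theta(\sqrt{\min\{n,m\}})$.
\end{enumerate}
\end{theorem}

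Part (1) describes how the ratio deteriorates as goods are added to an instance of chores. Part (2) shows that the condition $m\le n+5$ improves the ratio by at most a constant factor. In particular, Hsu's question of whether this condition always ensures an MMS allocation \cite[Problem 1]{Hsu24} has a negative answer for large $n$, and the answer remains negative for every constant-factor approximation.

These lower bounds depend on goods and chores that nearly cancel. Our last result shows that a constant factor is restored if the approximation is applied before the cancellation. Let $G_i(S)$ be the total utility of agent $i$'s goods in a bundle $S$, and let $C_i(S)\ge0$ be the total cost of its chores in $S$. We write the condition $G_i-C_i\ge\mu_i$ with non-negative terms only, and allow a factor $\lambda\ge1$ between the two sides. That is, an allocation $\pi$ is \emph{gross $\lambda$-MMS} if every agent $i$ satisfies
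\[
\lambda\,G_i(\pi_i)\ge C_i(\pi_i)+\mu_i\quad\text{if }\mu_i\ge0,
\qquad
C_i(\pi_i)\le\lambda\bigl(G_i(\pi_i)+|\mu_i|\bigr)\quad\text{if }\mu_i<0 .
\]
Every $\lambda$-MMS allocation is gross $\lambda$-MMS. The two notions coincide if $\lambda=1$, if there are only goods, or if there are only chores.

\begin{theorem}\label{thm:gross}
\leavevmode
\begin{enumerate}
\item Every additive instance admits a gross $2$-MMS allocation. For integer utilities and any fixed $\delta>0$, a gross $(2+\delta)$-MMS allocation can be found in polynomial time.
\item There is a constant $\lambda_0>1$ such that for all sufficiently large $n$, some additive $n$-agent instance consisting of goods and a single chore admits no gross $\lambda_0$-MMS allocation.
\end{enumerate}
\end{theorem}

\subsection{Related Work}

\textbf{Approximations.} In our convention, the ratio $9/7$ is achievable for goods \cite{HZ25} and $13/11$ is achievable for chores \cite{HS23}. Feige and Grinberg \cite{FG26a} proved that the optimal ratio for goods tends to $1$ as $n$ grows, and Lin et al.\ \cite{LLTWZ26} proved this for both goods and chores. In both cases the ratio is at least $1+\Omega(1/\log n)$ \cite{FG26b}. Theorem \ref{thm:gross}(2) shows that the convergence does not survive the addition of one chore to the goods.

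\textbf{Mixed manna.} Besides Proposition \ref{prop:kmt}, Kulkarni et al.\ \cite{KMT21} gave an approximation scheme for the best ratio of a given instance, assuming that $n$ is constant and that goods and chores do not nearly cancel. They also proved that no finite ratio can be achieved efficiently for identical agents with positive total utility, unless $\mathrm P=\mathrm{NP}$. Hosseini et al.\ \cite[Appendix C]{HSS22} applied the example of \cite{KMT21} to ordinal approximations. Theorem \ref{thm:negative} below treats ordinal approximations for negative agents.

\textbf{Limited number of items.} For goods and for chores, Hummel \cite{Hum23} showed that $n+5$ can be replaced by $n+c$ for any constant $c$ once $n$ is large. The threshold is now known to be $n+\Theta(\log n)$ \cite{EG26,Fei26}. For arbitrary non-monotone utility functions, Feige \cite{Fei26} showed that it is $\log_2n+O(1)$. His counterexample leaves most agents with empty bundles, as ours do, but it is not additive.

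\textbf{Techniques.} Counterexamples built from a common utility function and small individual perturbations go back to Kurokawa et al.\ \cite{KPW18}. The same scheme is used in \cite{FST21,KMT21,EG26,FG26b}, and we follow it. The idea of a small instance that defeats every choice of recipients from a large population appears in \cite{EG26}. Our algorithms for Theorem \ref{thm:gross}(1) combine standard bag filling with the scan of chores used by Huang and Lu \cite{HL21}.

\subsection{Organization}

Section \ref{sec:pre} contains the definitions and the tool behind the lower bounds of Theorems \ref{thm:main} and \ref{thm:few}. Section \ref{sec:ratio} proves these two theorems, and Section \ref{sec:gross} proves Theorem \ref{thm:gross}. Section \ref{sec:disc} lists what remains open.

\section{Preliminaries}\label{sec:pre}

\subsection{The Model}

An \emph{instance} $I$ consists of a set $[n]$ of agents, a set $\M$ of $m$ items, and an additive utility function $u_i:2^{\M}\to\mathbb R$ for each agent $i$. A \emph{$d$-partition} is a partition into $d$ parts, which may be empty. An \emph{allocation} is an $n$-partition $\pi=(\pi_1,\dots,\pi_n)$ of $\M$ in which agent $i$ receives the \emph{bundle} $\pi_i$. We write
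\[
G_i(S)=\sum_{o\in S}\max\{u_i(o),0\},\qquad C_i(S)=\sum_{o\in S}\max\{-u_i(o),0\},
\]
so that $u_i=G_i-C_i$. We call $C_i(S)$ the \emph{cost} of $S$.

\subsection{Maximin Share Allocations}

For a positive integer $d$, the \emph{$1$-out-of-$d$ guarantee} of agent $i$ is
\[
\mu_i^d=\max_{(P_1,\dots,P_d)}\ \min_{a\in[d]}u_i(P_a),
\]
where the maximum is over the $d$-partitions of $\M$. The MMS guarantee is $\mu_i=\mu_i^n$, and a partition attaining it is an \emph{MMS partition} of agent $i$. Additivity gives $u_i(\M)\ge d\mu_i^d$. All of our fairness notions are unchanged if some $u_i$ is multiplied by a positive constant.

An instance is \emph{sorted} if its items form two lists. The first consists of \emph{goods}, which have non-negative utility for all agents. The second consists of \emph{chores}, which have non-positive utility for all agents. Within each list, the utilities of every agent are monotone in the same direction. Whenever we scan items by utility or cost, we follow these lists. The next proposition is the same-order reduction of Bouveret and Lema\^itre, in the form that we need.

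\begin{proposition}[\cite{BL16}]\label{prop:sort}
For every instance there is a sorted instance in which each agent has the same multiset of non-zero item utilities. Any allocation of the sorted instance can be converted in polynomial time into an allocation of the original one without decreasing any $G_i(\pi_i)$ or increasing any $C_i(\pi_i)$.
\end{proposition}
\begin{proof}
Add $m$ items of utility $0$, and let the $t$-th item of the new instance have each agent's $t$-th largest utility. The first $m$ items are goods and the last $m$ are chores. Given an allocation, for $t=1,\dots,2m$ let the owner of the $t$-th new item pick its favourite remaining old item. Only $t-1$ items are gone, so this item is at least as good for the owner as the one it replaces.
\end{proof}

\subsection{Types of Agents}

If $u_i(\M)\ge0$, then the partition $(\M,\emptyset,\dots,\emptyset)$ shows that $\mu_i^d\ge0$ for all $d$. If $u_i(\M)<0$, then $\mu_i^d<0$ for all $d$. Hence agent $i$ is negative if and only if $u_i(\M)<0$, as noted in \cite{KMT21}. As in \cite{Hsu24}, we often use that the empty bundle meets the guarantee of any agent that is not positive.

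\subsection{Spanned Bundles}

Let $\mathcal F$ be a family of subsets of $\M$. A set is \emph{spanned} if its indicator vector is a real linear combination of the indicator vectors of members of $\mathcal F$. The following lemma allows us to discard all allocations that use any other bundle.

\begin{lemma}\label{lem:lock}
Suppose $\M$ is spanned. Let $w_1,\dots,w_n$ be additive functions and let $T\ge0$. There are additive utility functions $u_1,\dots,u_n$ such that
\begin{enumerate}
\item $u_i(S)=w_i(S)$ for every agent $i$ and every spanned set $S$; and
\item if an allocation gives every agent utility at least $-T$, then all of its bundles are spanned.
\end{enumerate}
Moreover, if $v_0$ is an additive function that vanishes on all members of $\mathcal F$ and on no single item, we may require that $u_i(o)$ has the sign of $v_0(o)$ for all $i$ and $o$.
\end{lemma}
\begin{proof}
Let $V$ be the vector space of additive functions that vanish on $\mathcal F$. If $S$ is not spanned, then $\{v\in V:v(S)=0\}$ is a proper subspace of $V$. There are finitely many such sets $S$, so the functions $v\in V$ that are non-zero on all of them are dense in $V$. Choose one, with the same signs on items as $v_0$ if $v_0$ is given. Scale it so that $|v(S)|>T+|w_i(S)|$ for every $i$ and every $S$ that is not spanned, and, if $v_0$ is given, so that $|v(o)|>|w_i(o)|$ for all $i$ and $o$. Put $u_i=w_i+v$.

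Only (2) needs an argument. Suppose some bundle is not spanned. Then $v$ is non-zero on it, and since $v(\M)=0$, some bundle $\pi_j$ has $v(\pi_j)<0$. This bundle is not spanned, so $u_j(\pi_j)<-T$.
\end{proof}

We apply the lemma to grids. For $p\ge2$, the \emph{slices of direction $i$} of the grid $[d]^p$ are the sets $S_{i,a}=\{x:x_i=a\}$ with $a\in[d]$.

\begin{lemma}\label{lem:grid}
Let $\mathcal F$ be the family of all slices of $[d]^p$. For any collection of pairwise disjoint spanned sets, there is a direction $i$ such that each of the sets is a union of slices of direction $i$.
\end{lemma}
\begin{proof}
The indicator of a spanned set has the form $f_1(x_1)+\dots+f_p(x_p)$. The difference between its maximum and minimum is the sum of the corresponding differences for the $f_i$. Since the indicator takes only the values $0$ and $1$, every non-constant $f_i$ contributes $1$ to this sum, and so at most one $f_i$ is non-constant. Thus each spanned set is a union of slices of one direction. Slices of different directions intersect, so disjoint non-empty sets must use the same direction.
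\end{proof}

For a function $q:[d]\to\mathbb R$ with $\sum_aq(a)=1$ and for $j\in[p]$, define an additive function on the grid by $z_j(x)=\prod_{i\ne j}q(x_i)$. Summing over a slice gives
\begin{equation}\label{eq:slices}
z_j(S_{j,a})=1,\qquad z_j(S_{i,a})=d\,q(a)\quad\text{for }i\ne j .
\end{equation}

\section{The Optimal Ratio}\label{sec:ratio}

We prove Theorem \ref{thm:main} in the first two subsections and Theorem \ref{thm:few} in the last two.

\subsection{$I$ contains only negative agents}

For the upper bound, one agent divides the items and its parts are never split.

\begin{proposition}\label{prop:divider}
Let $1\le d\le n$. Suppose $u_i(\M)\ge-d$ for every agent $i$, and agent $1$ has a $d$-partition in which every part has utility at least $-1$. Then some allocation gives every agent utility at least $-r(d)$.
\end{proposition}
\begin{proof}
Let $s=\lfloor\sqrt d\rfloor$ and $r=r(d)$, so $s\le r$ and $d\le(s+1)r$. In both cases below agent $1$ receives $s$ parts, and hence utility at least $-r$. Call a part \emph{heavy} for agent $j$ if its utility to $j$ is less than $-r$.

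Suppose some agent $j\ne1$ has at least $s$ heavy parts. Give $s$ of them to agent $1$ and all other parts to agent $j$. The utility of agent $j$ is at least $-d+sr\ge-r$.

Otherwise, every agent $j\ne1$ has fewer than $s$ heavy parts. Let agents $2,\dots,d-s+1$ in turn take one part that is not heavy for them. This is possible because more than $s$ parts remain at each turn. Agent $1$ takes the last $s$ parts.

In both cases the remaining agents receive nothing.
\end{proof}

This procedure is optimal, even when the benchmark is weakened to the $1$-out-of-$d$ guarantee. The case $d=n$ of the next theorem is Theorem \ref{thm:main}(1).

\begin{theorem}\label{thm:negative}
Let $2\le d\le n$.
\begin{enumerate}
\item Every instance with only negative agents admits an allocation $\pi$ with $u_i(\pi_i)\ge r(d)\mu_i^d$ for all $i$.
\item There is an $n$-agent instance with $\mu_i^d=-1$ for all $i$ in which every allocation gives some agent utility at most $-r(d)$. It can be chosen so that all agents have exactly $d$ items of positive utility, or so that all agents have exactly $d$ items of negative utility.
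\end{enumerate}
\end{theorem}
\begin{proof}
(1): Scale so that $\mu_i^d=-1$ for all $i$ and apply Proposition \ref{prop:divider}.

(2): Let $s=\lfloor\sqrt d\rfloor$. Put $h=s$ if $r(d)=s$, and $h=s+1$ otherwise. Then $h\le d$ and $\min\{h,d/h\}=r(d)$. Let $q(a)=1/h$ for $a\le h$ and $q(a)=0$ for $a>h$. Take $\M=[d]^n$, and apply Lemma \ref{lem:lock} to the slices with $w_j=-z_j$ and $T=r(d)$. By \eqref{eq:slices}, each of the $d$ slices of direction $j$ has utility $-1$ to agent $j$, so $\mu_j^d=-1$.

Consider an allocation that gives every agent at least $-r(d)$. By Lemmas \ref{lem:lock} and \ref{lem:grid}, its bundles are unions of slices of one direction $i$. All slices have non-positive utility to all agents. If agent $i$ receives all of $S_{i,1},\dots,S_{i,h}$, then its utility is at most $-h$. Otherwise another agent receives one of these slices and has utility at most $-d/h$. Either way, some agent has utility at most $-r(d)$.

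For the last statement, let $v_0$ equal $d^{n-1}-1$ on the $d$ diagonal items $(a,\dots,a)$ and $-1$ on all other items. Each slice contains exactly one diagonal item, so $v_0$ vanishes on the slices. Use $v_0$ or $-v_0$ in Lemma \ref{lem:lock}.
\end{proof}

Since $r(3)>1$, negative agents cannot even be promised their $1$-out-of-$3$ guarantees, however large $n$ is.

\subsection{$I$ contains a non-negative agent}

\begin{proof}[Proof of Theorem \ref{thm:main}(2) and (3)]
(2): If at most one agent is positive, give all items to an agent $i$ with the largest $\mu_i$. Then $u_i(\M)\ge n\mu_i\ge\mu_i$, and no other agent is positive. Now suppose the positive agents are $1$ and $2$. Agent $1$ cuts $\M$ into one part of its MMS partition and the complement of that part. Both pieces are worth at least $\mu_1$ to it. Agent $2$ chooses a piece worth at least $u_2(\M)/2\ge\mu_2$, and agent $1$ takes the other.

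(3): Let agents $1,\dots,p$ be those required to be positive, where $p\ge3$, and fix $\alpha\ge1$. Take $\M=[n]^p$, with $q(1)=n$ and $q(a)=-1$ for $a\ge2$. Let $w_j=z_j$ for $j\le p$. Let $w_j=0$ for the agents required to be zero, and $w_j=-z_1$ for those required to be negative. Apply Lemma \ref{lem:lock} to the slices with $T=\alpha$. By \eqref{eq:slices}, the three kinds of agents have MMS guarantees $1$, $0$ and $-1$.

An $\alpha$-MMS allocation gives every agent at least $-\alpha$, so its bundles are unions of slices of one direction $i$. There are two positive agents other than $i$. Each needs positive utility, and for each of them $S_{i,1}$ is the only slice of direction $i$ with positive utility. They cannot both receive it.
\end{proof}

\subsection{$I$ contains few goods or few chores}

We set aside the cheap chores and apply Proposition \ref{prop:divider} to the rest, using only $k$ agents.

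\begin{proof}[Proof of Theorem \ref{thm:few}(1)]
The lower bound is trivial for $k=1$. For $k\ge2$, use Theorem \ref{thm:negative}(2) with $d=k$. Adding empty parts shows that $-1\le\mu_i<0$ in that instance, so it has no $\alpha$-MMS allocation with $\alpha<r(k)$.

For the upper bound, we may assume $n-k>2\sqrt k$, since otherwise $r(n)\le\sqrt k+1$. By Proposition \ref{prop:sort}, we may assume that the instance is sorted. Scale so that $\mu_i=-1$ for all $i$. List the chores from least to most costly. Let $X_i$ be the longest initial segment in which, for agent $i$, each chore costs at most $1$ and the total cost is at most $n+1$. Relabel the agents so that $X_1\subseteq\dots\subseteq X_n$, and let $X=X_k$.

Deal out $X$ cyclically to agents $k+1,\dots,n$, from the most costly chore to the least. Each chore that an agent receives after its first costs at most the average of the preceding $n-k$ chores. Since $X\subseteq X_i$ for these agents, each of them has cost at most
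\[
1+\frac{n+1}{n-k}=2+\frac{k+1}{n-k}\le 2+\sqrt k .
\]

We claim that each agent $i\le k$ has a $k$-partition of $\M\setminus X$ in which every part has utility at least $-1$. If $X$ misses a chore of cost at most $1$ to agent $i$, then the maximality of $X_i$ gives $C_i(X)\ge C_i(X_i)>n$. Hence $u_i(\M\setminus X)\ge0$, and one non-empty part suffices. Otherwise, delete $X$ from an MMS partition of agent $i$. Every part still has utility at least $-1$, and every remaining chore costs more than $1$. So a part that contains an item of negative utility also contains one of positive utility. By the hypothesis on agent $i$, there are at most $k$ such parts. All other parts have non-negative utility, so we can merge them into other parts until only $k$ parts remain. This proves the claim.

By Proposition \ref{prop:divider}, agents $1,\dots,k$ can now divide $\M\setminus X$ so that each has utility at least $-r(k)$.
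\end{proof}

\subsection{$I$ contains few items}

The instance of Theorem \ref{thm:negative}(2) has $d^n$ items. We now obtain the same order of loss with at most $n$ items. We use $h$ special items and connect every two of them by small grids. An agent that takes many special items pays for each of them. If the special items are spread out instead, their owners disagree on how to cut a constant fraction of the grids, and they pay for the disagreements.

\begin{proposition}\label{prop:graph}
Let $h\ge2$ and $\ell\ge1$ be integers with $\ell h>32\ln n$ and $5\ell h^2\le n$. There is an instance with $n$ negative agents and at most $5\ell h^2$ items that admits no $\alpha$-MMS allocation with $\alpha<h/48$.
\end{proposition}
\begin{proof}
Let $E$ be the edge set of the multigraph on $[h]$ with $\ell$ parallel edges between every two vertices. We first give each agent $i$ an \emph{orientation} $\sigma_i(e)\in\{\text{row},\text{column}\}$ on each edge $e$. Call a map $f:[h]\to[n]$ \emph{spread} if it sends at most $h/2$ vertices to each agent. An edge $e$ with ends $a,b$ \emph{clashes} under $f$ if $\sigma_{f(a)}(e)\ne\sigma_{f(b)}(e)$.

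Choose all orientations independently and uniformly at random. If $f$ is spread, then the number $N$ of edges whose ends have different images is at least $\ell h^2/4$. These edges clash independently with probability $1/2$. By Hoeffding's inequality, the probability that at most $N/4$ of them clash is at most $e^{-N/8}\le e^{-\ell h^2/32}<n^{-h}$. There are only $n^h$ maps, so we can fix the orientations such that at least $\ell h^2/16$ edges clash under every spread map.

We now define the instance. There is an item $s_a$ for each vertex $a$. For each edge $e$, there is an item $s_e$ and a $3\times3$ grid $Q_e$ of nine further items. The number of items is $h+10|E|\le5\ell h^2$. The first, second and third \emph{lines} of agent $i$ in $Q_e$ are the three rows or the three columns, according to $\sigma_i(e)$. Agent $i$ partitions the items into the following \emph{blocks}.
\begin{itemize}
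\item The block of a vertex $a$ contains $s_a$. For each edge $e$ joining $a$ to a vertex $b$, it also contains the first line of $Q_e$ if $a<b$, and the second line if $a>b$.
\item The block of an edge $e$ consists of $s_e$ and the third line of $Q_e$.
\end{itemize}
Let $w_i$ equal $-1$ on each item $s_a$ with $a\in[h]$, equal $-1/3$ on each item in a third line of agent $i$, and equal $0$ elsewhere. Apply Lemma \ref{lem:lock} to the blocks of all agents, with $T=h$. Agent $i$ has $h+|E|\le n$ blocks, each of utility $-1$. Hence $-1\le\mu_i<0$.

Let $e$ have ends $a,b$, and let $S$ be spanned. Then $S\cap Q_e$ is spanned by the rows and columns of $Q_e$, and
\begin{equation}\label{eq:count}
|S\cap Q_e|=3\,|S\cap\{s_a,s_b,s_e\}| .
\end{equation}
Indeed, both conditions are linear in the indicator of $S$, and both hold for every block.

Suppose $\pi$ is $\alpha$-MMS with $\alpha<h/48$. Then every agent has utility greater than $-h/48$. So all bundles are spanned, and $u_i(\pi_i)=w_i(\pi_i)$ for all $i$. Let $f(a)$ be the owner of $s_a$. Since $w_i\le0$ on every item, $f$ is spread.

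Consider a clashing edge $e$ with ends $a,b$. The agents $f(a)$ and $f(b)$ are distinct, and by \eqref{eq:count} both own items of $Q_e$. By Lemma \ref{lem:grid}, either both own a full row of $Q_e$ or both own a full column. Their orientations differ, so one of them owns a row or column that crosses all of its own lines. This agent owns an item of its third line in $Q_e$.

Different edges have disjoint grids, so the agents in the image of $f$ have total utility at most $-\frac13\cdot\ell h^2/16$. There are at most $h$ of them, so one has utility at most $-\ell h/48\le-h/48$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:few}(2)]
Let $k=\min\{n,m\}$, and note that $k\ge\ln^2n$. The upper bound follows from Theorem \ref{thm:main}(1) if $m\ge n$, and from Theorem \ref{thm:few}(1) otherwise. For the lower bound, let $h=\lfloor\sqrt k/320\rfloor$. If $h<2$, then $k$ is bounded and there is nothing to prove. Otherwise let $\ell=\lfloor32\ln n/h\rfloor+1$. Then $\ell h>32\ln n$ and
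\[
5\ell h^2\le160h\ln n+5h^2\le k .
\]
By Proposition \ref{prop:graph}, the optimal ratio is at least $h/48=\Omega(\sqrt k)$.
\end{proof}

\section{Gross MMS Allocations}\label{sec:gross}

In this section we prove Theorem \ref{thm:gross}. In the first two subsections the instance is sorted, as Proposition \ref{prop:sort} permits. Both algorithms hand out one bag per round until a single agent is left. This \emph{last agent} receives the set $R$ of all remaining items. We omit the subscript from its functions $u$, $G$ and $C$.

\subsection{$I$ contains only negative agents}

The case $\varepsilon=1$ of the next proposition gives a gross $2$-MMS allocation. The general case shows that any fixed relative increase in the value of the goods reduces the factor $r(n)$ to a constant.

\begin{proposition}\label{prop:grossneg}
If all agents are negative and $0<\varepsilon\le1$, then there is an allocation $\pi$ with
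\[
C_i(\pi_i)\le(1+\varepsilon)\,G_i(\pi_i)+(1+1/\varepsilon)\,|\mu_i|\qquad\text{for all }i .
\]
\end{proposition}
\begin{proof}
Scale so that $\mu_i=-1$ for all $i$, and let $K=1+1/\varepsilon\ge2$. In each round, start with an empty bag and scan the remaining chores from most to least costly. Add a chore if the enlarged bag costs at most $K$ to some remaining agent. After the scan, give the bag to a remaining agent to whom it costs at most $K$. Only the last agent needs to be checked.

If every bag costs the last agent at least $1$, then $u(R)\ge-n+(n-1)=-1$ and we are done. Otherwise, some bag $B$ has $C(B)<1$. Any chore $c\in R$ was rejected while $B$ was being filled. Had the bag been non-empty at that moment, it would have contained a chore at least as costly as $c$. The enlarged bag would then have cost at most $2C(B)<K$, and $c$ would have been added. Hence the bag was empty, and $C(c)>K$.

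It follows that every part $P$ of the last agent's MMS partition that contains a chore of $R$ satisfies
\[
C(P\cap R)\le G(P)+1\le G(P)+C(P\cap R)/K .
\]
Summing over these parts gives $(1-1/K)\,C(R)\le G(\M)=G(R)$. That is, $C(R)\le(1+\varepsilon)G(R)$.
\end{proof}

\subsection{$I$ contains a non-negative agent}

\begin{proposition}\label{prop:grosspos}
Suppose that each of $p\ge1$ agents has a $p$-partition of $\M$ in which every part has utility at least $1$. Then $\M$ can be allocated to these agents so that $2G_i(\pi_i)-C_i(\pi_i)\ge1$ for each of them.
\end{proposition}
\begin{proof}
Agent $i$ \emph{accepts} a set $S$ if $2G_i(S)-C_i(S)\ge1$. Each of the $p-1$ rounds has three steps.
\begin{enumerate}
\item Add the remaining goods to an empty bag, from least to most valuable, until some remaining agent accepts the bag. If some remaining agent accepts the last added good on its own, return all other goods in the bag.
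\item Scan the remaining chores from most to least costly. Add a chore if some remaining agent accepts the enlarged bag.
\item Give the bag to a remaining agent that accepts it.
\end{enumerate}

Fix an agent $i$, and let $t(S)$ be the sum of $\min\{u_i(g),1\}$ over the goods $g\in S$. Each part of its partition has $t\ge1$, so $t(\M)\ge p$. Consider a bag $B$ formed while agent $i$ remains. If $B$ has two or more goods, then agent $i$ rejected both the last good and the set of the earlier ones, so $G_i(B)<\frac12+\frac12=1$. In all cases, therefore, $t(B)\le1$. Thus the remaining goods are worth at least $1$ to every remaining agent, and Step 1 always succeeds.

From now on, all values are those of the last agent. If $u(B)\le1$ for every bag $B$, then $u(R)\ge1$ and the last agent accepts $R$. Otherwise, let $B^*$ be the last bag with $u(B^*)>1$. It contains exactly one good $g^*$. Let $\theta=u(g^*)>1$, so that $C(B^*)<\theta-1$.

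Let $H$ be the set of chores that remain after $B^*$ is given away. Each $c\in H$ was rejected while $B^*$ was being filled. Had the bag already held a chore, the enlarged bag would have cost at most $2C(B^*)<2\theta-2$, and the last agent would have accepted it. So the bag was $\{g^*\}$, and
\begin{equation}\label{eq:big}
C(c)>2\theta-1\qquad\text{for all }c\in H .
\end{equation}

Next we classify the goods. Let $Z$ be the set of goods returned when $B^*$ was formed. No agent that remained in that round accepts $Z$, so $G(Z)<\frac12$. All other goods left after that round are worth at least $\theta$. In every later round, Step 1 therefore adds $Z$ and one more good, and then returns $Z$. Thus the goods split into three sets:
\begin{itemize}
\item $W$ consists of $Z$ and the goods in the bags up to and including $B^*$;
\item $Y$ consists of the goods in the later bags, one per bag;
\item $X$ consists of the goods in $R\setminus Z$, each of which is worth at least $\theta$.
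\end{itemize}
Step 1 cannot go past $g^*$ while $g^*$ is available, so every good in $W$ is worth at most $\theta$. Hence $G(S)\le\theta\,t(S)$ for $S\subseteq W$. Also, since each of the $p-1$ bags has $t\le1$,
\begin{equation}\label{eq:budget}
|Y|+t(W)\le p-\tfrac12 .
\end{equation}

Let $P$ be a part of the last agent's partition, and put $y=|P\cap Y|$. We claim that
\begin{equation}\label{eq:part}
C(P\cap H)\le G(P\cap Y)-y+2G(P\cap X)+2\theta\bigl(y+t(P\cap W)-1\bigr).
\end{equation}
If $y\ge1$, this follows from
\[
C(P\cap H)\le G(P)-1\le G(P\cap Y)-y+(y-1)+G(P\cap X)+\theta\,t(P\cap W).
\]
If $y=0$ and $P$ meets $H$, then $G(P)>2\theta$ by \eqref{eq:big}. So $C(P\cap H)\le G(P)\le2G(P)-2\theta$, which is at most the right side of \eqref{eq:part}. If $y=0$ and $P$ does not meet $H$, we need the right side to be non-negative. This holds because either $P$ meets $X$, so that $G(P\cap X)\ge\theta$, or $t(P\cap W)=t(P)\ge1$.

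Summing \eqref{eq:part} over the $p$ parts and using \eqref{eq:budget}, we obtain
\[
C(H)\le G(Y)-|Y|+2G(X)-\theta .
\]
Every bag after $B^*$ has utility at most $1$, so the chores in these bags cost at least $G(Y)-|Y|$ in total. The other chores of $H$ are exactly the chores of $R$. Therefore $C(R)\le2G(X)-\theta\le2G(R)-1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gross}(1)]
If all agents are negative, use Proposition \ref{prop:grossneg} with $\varepsilon=1$. If some agent is zero and none is positive, give everything to a zero agent. Otherwise, let $p\ge1$ be the number of positive agents, and scale their MMS guarantees to $1$. Merging parts of their MMS partitions yields the $p$-partitions required by Proposition \ref{prop:grosspos}. The other agents receive nothing.

To obtain a polynomial-time algorithm, we scale by estimates $\tau_i$ in place of $|\mu_i|$. In both propositions, the argument for an agent uses only that agent's partition. A run fails if Step 1 runs out of goods or if the last agent's inequality is violated. In either case, it identifies an agent whose estimate is too demanding, namely any agent that remains. Let $\beta=1+\delta/2$.

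If all agents are negative, start with $\tau_i=1\le|\mu_i|$. A failure of agent $i$ shows that $\tau_i<|\mu_i|$, and we multiply $\tau_i$ by $\beta$ and restart. Thus $\tau_i\le\beta|\mu_i|$ throughout.

Otherwise, run Proposition \ref{prop:grosspos} on the agents with $u_i(\M)>0$, starting with $\tau_i=u_i(\M)$. A failure of agent $i$ shows that $\tau_i>\mu_i$. If $\tau_i>1$, we divide $\tau_i$ by $\beta$. If $\tau_i\le1$, then $\mu_i=0$ by integrality, and we drop the agent. We then restart. Thus $\tau_i\ge\mu_i/\beta$ throughout. If no agent is left to run on, give everything to a non-negative agent.

In both cases there are polynomially many restarts, and the final allocation is gross $2\beta$-MMS.
\end{proof}

\subsection{$I$ contains a single chore}

The chore in the next construction is so large that its owner needs a constant fraction of all goods. The choice of this one owner then determines which bundles are available to everyone else.

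\begin{proof}[Proof of Theorem \ref{thm:gross}(2)]
Consider the $15$ positions of a $4\times4$ matrix without the corner $(4,4)$. Call the first three rows and the first three columns \emph{lines}. We assign a \emph{price} $\varphi(x,y)$ to each position. Choose the nine prices with $x,y\le3$ close to $1/4$ and such that they and $1$ are linearly independent over $\mathbb Q$. Choose the other six so that every line has price $1$. We may assume that all prices exceed $1/5$. The fourth row and the fourth column have the same price, which we call $A$.

A multiset of positions with multiplicities $k(x,y)$ has price
\[
\sum_{x\le3}k(x,4)+\sum_{y\le3}k(4,y)+\sum_{x,y\le3}\bigl(k(x,y)-k(x,4)-k(4,y)\bigr)\varphi(x,y).
\]
By linear independence, this equals $1$ only if the multiset is a line. Only finitely many multisets have price at most $2$. So there is a constant $\gamma\in(0,1)$ such that the price of every multiset other than a line differs from $1$ by at least $\gamma$. Let $\eta=\gamma/20$, $\mu=1-8\eta$, and
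\[
D=\begin{pmatrix}3&3&1&1\\3&3&1&1\\3&3&1&1\\0&0&0&\cdot\end{pmatrix}.
\]

Write $n=3N+1+j$ with $j\in\{0,1,2\}$, and assume $N\ge2$. The agents are split as evenly as possible into two types. There are $N$ \emph{matrix goods} at each position. A good at $(x,y)$ has utility $\varphi(x,y)-\eta D_{xy}$ for type 1 and $\varphi(x,y)-\eta D_{yx}$ for type 2. There are also $j$ extra goods of utility $\mu$, and one chore of cost $NA-\mu$. An agent of type 1 can form $n$ bundles of utility exactly $\mu$: the $3N$ copies of the first three rows, the $j$ extra goods, and the chore together with all goods in the fourth row. An agent of type 2 can do the same with columns. So all MMS guarantees equal $\mu$.

If the theorem fails, then gross $\lambda$-MMS allocations of these instances exist along a sequence with $N\to\infty$ and $\lambda\to1$. By symmetry, we may assume that the owner of the chore has type 1. Let $S$ be its set of matrix goods, and let $D(S)$ be the sum of their entries in $D$. Then
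\[
\varphi(S)-\eta D(S)\ge NA/\lambda-2=NA-o(N).
\]
At least $3N$ agents own neither the chore nor an extra good. Each of their bundles has price at least $\mu/\lambda$, which eventually exceeds $1-\gamma$. So each of these bundles is a line or has price at least $1+\gamma$. The total price of the matrix goods is $3N+NA$. It follows that all but $o(N)$ agents own exactly a line, and that $\varphi(S)\le NA$.

Hence $D(S)=o(N)$, so $S$ contains only $o(N)$ goods outside the fourth row. As $\varphi(S)\ge NA-o(N)$, it contains all but $o(N)$ goods of the fourth row. Every column needs such a good, so only $o(N)$ agents own a column. For type 2, the first two rows have utility $1-9\eta$, which is eventually less than $\mu/\lambda$. Therefore all but $o(N)$ agents of type 2 own a copy of the third row. There are at least $3N/2$ agents of type 2 and only $N$ disjoint copies of that row, a contradiction.
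\end{proof}

\section{Discussion}\label{sec:disc}

We have determined the optimal MMS approximation ratio for additive mixed manna for every number of agents and every pattern of signs. For negative agents the ratio is $\sqrt n+O(1)$, and restricting the instance to $n+5$ items does not change its order. Our bounds for gross MMS allocations are not tight: we know only that the best factor is at most $2$ and stays bounded away from $1$ as $n$ grows.

\begin{problem}
What is the least $\lambda$ such that every additive instance admits a gross $\lambda$-MMS allocation?
\end{problem}

Theorem \ref{thm:few}(2) also leaves out a range. Its proof chooses orientations at random, and this needs enough grids to defeat every selection of owners from among the $n$ agents.

\begin{problem}
What is the order of the optimal ratio for $n$ negative agents and $m<\ln^2n$ items?
\end{problem}

\appendix

\section{Hardness of Beating the Ratio $n$}\label{app:hard}

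If all agents are negative, then giving everything to one agent is $n$-MMS, because $u_i(\M)\ge n\mu_i$. We show that no efficient algorithm does better unless $\mathrm P=\mathrm{NP}$. Like the hardness results of \cite{KMT21} for positive total utility, the proof is a reduction from \textsc{Partition}.

\begin{proposition}
Fix $n\ge2$ and $1\le\alpha<n$. It is NP-hard to find an $\alpha$-MMS allocation for $n$ identical negative agents with additive integer utilities.
\end{proposition}
\begin{proof}
Let $b_1,\dots,b_s$ be positive integers with sum $2B$, where $B$ is an integer. The items are $o_1,\dots,o_n$ and the pairs $(a,j)\in[n-1]\times[s]$. Define additive functions
\[
e_a(S)=\sum_{j:(a,j)\in S}b_j-B\,|S\cap\{o_a,o_{a+1}\}|,\qquad v(S)=\sum_{a=1}^{n-1}(4B+1)^{a-1}e_a(S).
\]
Since $|e_a(S)|\le2B$, we have $v(S)=0$ if and only if all $e_a(S)$ vanish. Every agent has the utility function $u(S)=n\,v(S)-|S\cap\{o_1,\dots,o_n\}|$. Then $v(\M)=0$ and $u(\M)=-n$.

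Suppose the $b_j$ can be split into two halves of sum $B$. For each $a<n$, put one half of the pairs $(a,j)$ with $o_a$ and the other half with $o_{a+1}$. This gives $n$ bundles of utility $-1$. So every $\alpha$-MMS allocation gives all agents utility greater than $-n$.

Conversely, suppose some allocation gives all agents utility greater than $-n$. Then $v\ge0$ on every bundle, and hence $v=0$ on every bundle. No bundle contains all of $o_1,\dots,o_n$, so for some $a$ there is a bundle $S$ that contains $o_a$ but not $o_{a+1}$. The equation $e_a(S)=0$ exhibits a subset of the $b_j$ with sum $B$.
\end{proof}

\end{document}
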